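# A short proof of a corrected differentiability theorem for logarithmic barrier trajectories without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Afia, Benchakroun, Dussault and El Yassini stated that the logarithmic barrier trajectory is differentiable at a linear weak regular point, under a weak second order condition and some technical hypotheses. We show that this statement is false as printed. It becomes true when two properties used in its proof are assumed: convergence of a projected Hessian, and nondegeneracy of two limiting forms. Neither can be omitted. We prove the corrected theorem in about a page, by projecting the linearized barrier equations on two subspaces. The same proof allows their Hessian positivity hypothesis to be replaced by a further nondegeneracy condition, or by a condition on the convergent multiplier estimates. In these two forms the theorem covers problems without Karush-Kuhn-Tucker multipliers.

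**Keywords.** Logarithmic barrier, degenerate programs, constraint qualifications.

**Mathematics Subject Classification.** 90C30.

## Introduction

We study the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

and its barrier function

$$\phi(r,x)=f(x)-r\sum_{i\in I}\log(-g_i(x)).\tag{2}$$

A *trajectory* is a continuous curve $x:[0,\bar r]\to\mathbb R^n$ such that, for $r>0$, the point $x(r)$ is strictly feasible and $\nabla_x\phi(r,x(r))=0$. We write $x^*=x(0)$, and $\Lambda^*$ for the set of Karush-Kuhn-Tucker multiplier vectors at $x^*$. The question is whether $x'(0)$ exists.

Fiacco and McCormick [5] proved that it does under linear independence of the active gradients, strict complementarity and second order sufficiency. Wright and Orban [8], Grossmann, Klatte and Kummer [6] and, for semidefinite constraints, Okuno [7] analyzed the trajectory under the Mangasarian-Fromovitz qualification, where multipliers still exist. For polynomial data, Basu and Mohammad-Nezhad [1] obtain smoothness at the limit after a power reparametrization.

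El Afia, Benchakroun, Dussault and El Yassini [4, Theorem 2.2] gave conditions for the existence of $x'(0)$ that are meant to allow $\Lambda^*=\emptyset$. We know of no other proof of their theorem.

### 0.1. The block formulation

The proof in [4] triangularizes the constraint gradients and writes the equation for $x'(r)$ as a $4\times4$ block system. It rescales this system by the diverging multipliers and treats the blocks in fifteen lemmas. Two of these, Lemmas 2.12 and 2.13, do not follow from the hypotheses, and the theorem itself fails.

**Example 0.1.** The program

$$\min\ 3x_1+4x_2^4\quad\text{s.t.}\quad \max(-x_1,0)^3-x_1x_2^2\le0,\qquad x_1-x_2^4\le0$$

has the origin as its unique solution, and $\Lambda^*=\emptyset$. The curve $x(r)=\big(r/6,\ (r/2)^{1/4}\big)$ is a trajectory of strict local minimizers of $\phi$. It satisfies every hypothesis of [4, Theorem 2.2], as we check in Appendix A1, but it has no derivative at $r=0$.

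The printed statement therefore cannot be proved. We prove it with two added hypotheses, $\mathbf H_8$ and $\mathbf H_9$ below. They are the two unjustified assertions of those lemmas, and the theorem is false if either is left out.

### 0.2. The projected formulation

We keep three ideas from [4]:

- grouping the diverging terms into convergent sums;
- using the logarithmic derivatives of the multipliers;
- scaling normal and tangential equations differently, which comes from Broyden and Attia [2] and Dussault [3].

The simplification is to append the identities $g_j(x(r))=-r/\lambda_j(r)$ to the stationarity equation and to accept an overdetermined system. Two projections then remove every diverging term. No factorization, ordering of the multipliers or block estimate is needed. One injectivity argument gives both the existence of $x'(r)$ for $r>0$ and its convergence.

Section 1 contains two elementary facts, and Section 2 the hypotheses and the proof. The appendices contain only examples and are not used in the proof.

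## 1. Preliminary results

All limits are taken as $r\searrow0$, and "converges" means "has a finite limit". A matrix $B$ is *nondegenerate* on a subspace $V$ if no nonzero $d\in V$ satisfies $e^TBd=0$ for all $e\in V$. Positive definiteness on $V$ is sufficient for this.

**Lemma 1.1.** *Let $x(\cdot)$ be continuous at $r_0$, with $F(r,x(r))=0$ near $r_0$. Suppose that $F(r,z)$ is differentiable at $(r_0,x(r_0))$ and that its partial Jacobian $F_z$ is injective there. Then $x'(r_0)$ exists and solves $F_zv+F_r=0$.*

*Proof.* Put $t=r-r_0$ and $\Delta=x(r)-x(r_0)$, and let $B$ be a left inverse of $F_z$. Expanding $F$ gives $\Delta+tBF_r=o(|\Delta|+|t|)$. Hence $\Delta=O(|t|)$, and then $\Delta=-tBF_r+o(|t|)$. The equation follows from the chain rule. □

**Lemma 1.2.** *Suppose that $A(r)$ converges to an injective matrix and that $h(r)$ converges. Then $A(r)$ is injective for small $r$, and any $v(r)$ satisfying $A(r)v(r)=h(r)$ converges.*

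*Proof.* The matrix $A(r)^TA(r)$ has an invertible limit, and $v(r)=(A(r)^TA(r))^{-1}A(r)^Th(r)$. □

## 2. Differentiability of the primal trajectory

Let $I^*$ and $J^*$ be the sets of active and inactive indices at $x^*$. Along the trajectory, put

$$\lambda_i=\frac{-r}{g_i(x(r))},\qquad a_i=\lambda_i\nabla g_i(x(r)),\qquad H=\nabla^2f(x(r))+\sum_{i\in I}\lambda_i\nabla^2g_i(x(r)).$$

When $\lambda_i$ is differentiable, put $\theta_i=r\lambda_i'/\lambda_i$.

Choose a maximal set $K\subset I^*$ whose gradients at $x^*$ are linearly independent. Let $K^d$ consist of the $j\in K$ with $\lambda_j\to+\infty$, and $K^c$ of those with $\lambda_j\to\lambda_j^*\in\,]0,\infty[$.

Let $P(r)$ be the orthogonal projector on $\{d:\nabla g_i(x(r))^Td=0,\ i\in I^*\}$. As in [4], these subspaces are assumed to have a limit $\bar D$. That is, $P(r)$ converges to the orthogonal projector $P$ on $\bar D$. For $L\subset K$, put

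$$D_L=\{d:\nabla g_j(x^*)^Td=0,\ j\in L\},\qquad S_L=D_L\cap\bar D^\perp,\qquad S=S_K.$$

Passing to the limit in $P(r)\nabla g_j(x(r))=0$ shows that $\bar D\subset D_L$.

**Definition 2.1** [4]. The point $x^*$ is *weak regular* if for each $i\in I^*\setminus K$ there is a set $K_i\subset K^d$, possibly empty, such that

$$b_i=a_i+\sum_{j\in K_i}a_j$$

converges. It is *linear weak regular* if, in addition, $\theta_j$ exists for small $r$ and converges for every $j\in K^d$.

For $i\in K^c\cup J^*$ we put $K_i=\emptyset$ and $b_i=a_i$. At a weak regular point these vectors and the ones above all have limits $b_i^*$. Here $b_i^*=\lambda_i^*\nabla g_i(x^*)$ for $i\in K^c$, and $b_i^*=0$ for $i\in J^*$.

The hypotheses of [4] are the following.

- $\mathbf H_1$: $x^*$ is an isolated stationary point.
- $\mathbf H_2$: no $\lambda_i$ with $i\in I^*$ tends to $0$.
- $\mathbf H_3$, $\mathbf H_4$: $f$ and the $g_i$ are of class $\mathcal C^2$.
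- $\mathbf H_5$: the non-diverging multipliers in $K$ have positive limits, so $K=K^d\cup K^c$.
- $\mathbf H_6$: $H(r)$ is positive definite on $D_K$ for all small $r>0$.
- $\mathbf H_7$: $rH(r)$ converges to a matrix $G$ that vanishes on $S^\perp$.

Theorem 2.2 of [4] asserts that $x'(0)$ exists if $x^*$ is linear weak regular and $\mathbf H_1$–$\mathbf H_7$ hold.

**Remark 2.1.** Our wording relates to that of [4] as follows.

1. In [4], these quantities or their limits are called "bounded", and the limits are then used (see its Remark 2.4 and Lemma 2.9). We read this as convergence.
2. The definition in [4] also asks the nonempty $K_i$ to partition $K^d$. We do not need this.
3. The printed $\mathbf H_7$ asks $r\,d^THd$ to converge on $S$ and to tend to $0$ elsewhere. By polarization it implies our $\mathbf H_7$, which is the form used in [4, Lemma 2.12].
4. The weak second order condition of [4] consists of $\mathbf H_6$ and an inequality on $S$ that already follows from $\mathbf H_6$.

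Now put

$$M=G+\sum_{i\in I^*\setminus K^d}b_i^*\,b_i^{*T}.$$

The two added hypotheses are:

- $\mathbf H_8$: $P(r)H(r)$ converges to a matrix $R$.
- $\mathbf H_9$: $M$ is nondegenerate on $S$, and $R$ is nondegenerate on $\bar D$.

Hypothesis $\mathbf H_8$ corresponds to the last block row in [4, Lemma 2.12]. The two forms in $\mathbf H_9$ are the matrices $G_{33}^*+U_{33}^*U_{33}^{*T}$ and $G_{44}^*$ of [4, Lemma 2.13]. Thus $\mathbf H_9$ is a second order condition imposed in the limit.

In Sections 2.1 and 2.2, $x^*$ is linear weak regular and $\mathbf H_3$–$\mathbf H_5$, $\mathbf H_7$–$\mathbf H_9$ hold. We fix a set $L$ with $K^d\subset L\subset K$ such that $\theta_j$ exists and converges for every $j\in L$.

### 2.1. The linearized system at $r>0$

Regard each $\lambda_j$ as a given function of $r$. The trajectory is then a zero of

$$F(r,z)=\Big(\nabla_x\phi(r,z),\ \big(g_j(z)+r/\lambda_j(r)\big)_{j\in L}\Big).$$

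At $(r,x(r))$, the system $F_zv+F_r=0$ reads

$$Hv+\frac1r\sum_{i\in I}(1+a_i^Tv)\,a_i=0,\tag{3}$$

$$\nabla g_j(x(r))^Tv=\frac{\theta_j-1}{\lambda_j},\qquad j\in L.\tag{4}$$

Let $\Pi(r)$ be the orthogonal projector on $\{d:\nabla g_j(x(r))^Td=0,\ j\in L\}$. These gradients are independent at $x^*$, so $\Pi(r)$ converges to the orthogonal projector $\Pi$ on $D_L$.

We have $\Pi(r)a_j=0$ for $j\in L$, and hence $\Pi(r)a_i=\Pi(r)b_i$ for $i\notin L$. Equation (4) says that $a_j^Tv=\theta_j-1$. For $i\notin L$ it therefore gives

$$1+a_i^Tv=b_i^Tv+\tau_i,\qquad\text{where }\ \tau_i=1-\sum_{j\in K_i}(\theta_j-1).$$

Multiplying (3) by $r\Pi(r)$ and substituting, we obtain

$$\Pi(r)\Big(rH+\sum_{i\notin L}b_ib_i^T\Big)v=-\Pi(r)\sum_{i\notin L}\tau_ib_i.\tag{5}$$

Multiplying (3) by $P(r)$, which annihilates $a_i$ for every $i\in I^*$, we obtain

$$P(r)\Big(H+\sum_{i\in J^*}\frac{a_i}{r}\,a_i^T\Big)v=-P(r)\sum_{i\in J^*}\frac{a_i}{r}.\tag{6}$$

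Write equations (4), (5) and (6) together as $A(r)v=h(r)$. Each is a linear combination of the equations (3)–(4). So for some matrix $C(r)$,

$$A(r)=C(r)F_z,\qquad h(r)=-C(r)F_r.\tag{7}$$

### 2.2. The limit system at $r=0$

**Lemma 2.1.** *Both $A(r)$ and $h(r)$ converge. If $M$ is nondegenerate on $S_L$, the limit of $A(r)$ is injective.*

*Proof.* In (4), $\theta_j$ and $1/\lambda_j$ converge. In (5), $\Pi(r)$, $rH$, $b_i$ and $\tau_i$ converge. In (6), $P(r)$ and $P(r)H$ converge, and for $i\in J^*$ we have $a_i\to0$ and $a_i/r\to-\nabla g_i(x^*)/g_i(x^*)$. This proves the first claim.

Let $d$ lie in the kernel of the limit matrix. The three groups of equations give

$$d\in D_L,\qquad \Pi Md=0,\qquad Rd=0.$$

For the second we used $b_i^*=0$ for $i\in J^*$, and $b_i^{*T}d=0$ for $i\in L\setminus K^d$.

Next, $PG=\lim rP(r)H=0$, and $Pb_i^*=\lim P(r)b_i=0$ for $i\in I^*\setminus K^d$. Hence $PM=0$, and $MP=0$ by symmetry. The vector $d-Pd$ lies in $S_L$, and for every $e\in S_L$,

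$$e^TM(d-Pd)=e^TMd=e^T\Pi Md=0.$$

Nondegeneracy gives $d=Pd\in\bar D$. Since $Rd=0$, hypothesis $\mathbf H_9$ gives $d=0$. □

### 2.3. Differentiability of $x(r)$ up to $r=0$

Case (a) below is Theorem 2.2 of [4] with $\mathbf H_8$ and $\mathbf H_9$ added. Hypotheses $\mathbf H_1$ and $\mathbf H_2$ are not needed.

**Theorem 2.1.** *Let $x^*$ be linear weak regular, and let $\mathbf H_3$–$\mathbf H_5$ and $\mathbf H_7$–$\mathbf H_9$ hold. Assume one of the following:*

*(a) $\mathbf H_6$ holds;*

*(b) $M$ is nondegenerate on $S_{K^d}$;*

*(c) $\theta_j$ exists for small $r$ and converges for every $j\in K^c$.*

*Then $x(\cdot)$ is differentiable on some interval $[0,\hat r]$, and $x'(r)\to x'(0)$.*

*Proof.* We first show that (a) implies (b). By $\mathbf H_6$, $G$ is positive semidefinite on $S$, and by $\mathbf H_7$ it is then positive semidefinite on $\mathbb R^n$. So $M$ is a sum of positive semidefinite terms, and by $\mathbf H_9$ it is positive definite on $S$. Let $d\in S_{K^d}$ satisfy $d^TMd=0$. Then $\lambda_j^*\nabla g_j(x^*)^Td=0$ for all $j\in K^c$. Thus $d\in S$, and $d=0$.

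Take $L=K^d$ in case (b) and $L=K$ in case (c). In both cases $M$ is nondegenerate on $S_L$. By Lemmas 2.1 and 1.2, $A(r)$ is injective for small $r>0$, and by (7) so is $F_z$. By Lemma 1.1 and (7), $x'(r)$ exists and satisfies $A(r)x'(r)=h(r)$. By Lemma 1.2 it converges.

Finally, $x(\cdot)$ is continuous at $0$. The mean value theorem, applied to each coordinate, shows that $x'(0)$ exists and equals $\lim x'(r)$. □

**Corollary 2.1** [5]. *Let the data be $\mathcal C^2$. Suppose that $x^*$ is a Karush-Kuhn-Tucker point with independent active gradients, strict complementarity and second order sufficiency. Then every trajectory ending at $x^*$ is differentiable at $0$.*

*Proof.* Stationarity and independence give $\lambda(r)\to\lambda^*$. Hence $K=K^c=I^*$, $\bar D=D_K$, $S=\{0\}$, and $H(r)$ converges to the Hessian $H^*$ of the Lagrangian. Thus $G=0$ and $R=PH^*$. Second order sufficiency gives $\mathbf H_6$ and $\mathbf H_9$, so case (a) applies. □

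**Remark 2.2.** Wherever $x'$ exists, $\theta_i=1+a_i^Tx'$. So (c) is also necessary for the convergence of $x'(r)$. It is automatic if $K^c=\emptyset$, or if the multipliers in $K^c$ have convergent Puiseux expansions. If none of (a), (b), (c) is assumed, even $x'(0)$ may fail to exist (Example A.2).

**Remark 2.3.** Cases (b) and (c) are the ones that reach $\Lambda^*=\emptyset$, because case (a) together with $\mathbf H_2$ forces $\Lambda^*\ne\emptyset$.

Indeed, all the $\theta_i$ converge, since $\theta_i=b_i^Tx'+\tau_i$ for $i\notin K^d$. The limit is $1$ for $i\in J^*$. It is nonpositive for $i\in I^*$, since otherwise $\lambda_i\to0$. Multiplying (3) by $rx'^T$ gives

$$x'^T(rH)x'+\sum_{i\in I}\theta_i(\theta_i-1)=0.$$

As $G$ is positive semidefinite, $\theta_i\to0$ for $i\in I^*$, and so $\lambda_i=O(r^{-1/2})$. Since $x(r)-x^*=O(r)$, we get $\nabla f(x^*)+\sum_{i\in I^*}\lambda_i(r)\nabla g_i(x^*)\to0$. A finitely generated cone is closed, so $\Lambda^*\neq\emptyset$.

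## 3. Conclusion

The theorem of [4] needs two more hypotheses, $\mathbf H_8$ and $\mathbf H_9$. With them, it follows from the injectivity of one limiting linear system. The same argument works when $\mathbf H_6$ is replaced by (b) or (c), and it then covers the degenerate example of [4], for which $\mathbf H_6$ fails (Appendix A2).

As in [4], the hypotheses concern a given trajectory. We have not addressed its existence, or how to verify the hypotheses from the data of (1) alone.

## Appendix A1: counterexamples

Below, $e_k$ is the $k$th coordinate vector. In each example the origin is the unique solution and the only Fritz John point, so $\mathbf H_1$ holds.

**Verification of Example 0.1 ($\mathbf H_9$ cannot be omitted).** The data are $\mathcal C^2$, and the feasible set is $0\le x_1\le x_2^4$. At any feasible point other than the origin, at most one constraint is active, and $\nabla f\neq0$ is independent of its gradient. At the origin, $\nabla f=3e_1$, $\nabla g_1=0$ and $\nabla g_2=e_1$, so $\Lambda^*=\emptyset$.

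Along the curve, $\lambda_1=6/x_2^2$, $\lambda_2=3$, and

$$a_1=\begin{pmatrix}-6\\-4x_2^3\end{pmatrix},\qquad a_2=\begin{pmatrix}3\\-12x_2^3\end{pmatrix},\qquad H=\begin{pmatrix}0&-12/x_2\\-12/x_2&8x_2^2\end{pmatrix}.$$

Thus $\nabla f+a_1+a_2=0$. These points are strict local minimizers, because $\phi$ is strictly convex in the variables $(x_1,x_2^4)$.

We have $K=K^c=\{2\}$ and $a_1$ converges, so the origin is linear weak regular and $\mathbf H_2$, $\mathbf H_5$ hold. The vectors $a_1$ and $a_2$ are independent, so $P(r)=0$, $\mathbf H_8$ holds, and $S=D_K=\mathbb Re_2$. Hypothesis $\mathbf H_6$ holds because $8x_2^2>0$. Hypothesis $\mathbf H_7$ holds, also in its printed form, because $rH\to0$. Only $\mathbf H_9$ fails, since $M=\operatorname{diag}(45,0)$.

**Example A.1 ($\mathbf H_8$ cannot be omitted).** Minimize $x_1$ subject to

$$2(x_1-x_2^2)^2-x_1^2\le0,\qquad -x_1^2\le0,\qquad -x_1\le0.$$

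At a nonzero feasible point only $g_1$ can be active, and then $\partial g_1/\partial x_2\ne0$. The curve $x(r)=(5r,\sqrt{5r})$ is a trajectory, with

$$\lambda_1=\lambda_2=\frac1{25r},\quad\lambda_3=\frac15,\quad a_1=a_2=-\frac25e_1,\quad H=\frac15\begin{pmatrix}0&-8/x_2\\-8/x_2&16\end{pmatrix}.$$

Here $K=K^c=\{3\}$, $P(r)=e_2e_2^T$, $\bar D=D_K=\mathbb Re_2$, $S=\{0\}$ and $rH\to0$. All the hypotheses of [4] hold, and $P(r)HP(r)$ is even constant and positive definite on $\bar D$. But $P(r)H$ is unbounded, and $x'(0)$ does not exist.

**Example A.2 (one of (a), (b), (c) is needed).** Write $x=(u,w,y)$ and work near the origin. Let $p$ be a large integer, $q=2p+1$ and $\kappa=2q/(3p+1)$. For $u>0$, define

$$W=u^2\sin u^{-2},\qquad\eta=u\cos(u^{-2})\sin\log u,\qquad Y=\int_0^u\eta W',\qquad\zeta=\frac{(w-W,\ y-Y)}{u}.$$

Then $Y'=-(1+\cos2u^{-2})\sin\log u+O(u^2)$, and $|Y'|\le3$ for $u\le1$. Integrating the rapidly oscillating term by parts gives

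$$Y/u=\tfrac12(\cos\log u-\sin\log u)+o(1),$$

which has no limit. Put

$$\Psi=q\log u-\tfrac\kappa2(\zeta_2-\eta\zeta_1)^2,\qquad\psi_1=p\log u+\zeta_2+\int_1^u\frac{Y'(s)}s\,ds,\qquad\psi_2=\Psi-\psi_1-\log(u+w).$$

Let $\chi$ be a smooth function of $\zeta$ with values in $[0,1]$, equal to $1$ for $|\zeta|\le1/3$ and to $0$ for $|\zeta|\ge1/2$. Set $\chi=0$ for $u\le0$. Take $f=u$, $g_3=-(u+w)$, and

$$g_i=\chi\,e^{\psi_i}\big(|4\zeta|^4-1\big)+(1-\chi)|x|^{2p},\qquad i=1,2,$$

where the first term is $0$ wherever $\chi=0$.

For $|\zeta|\le1/2$ we have $|x|=O(u)$ and $e^{\psi_i}=O(u^{p-3})$. There, the first two derivatives of $\zeta$ and $\psi_i$ are $O(u^{-k})$, with $k$ independent of $p$. So for large $p$, the functions $g_1,g_2$ are $\mathcal C^2$ and have zero gradient at the origin.

The nonzero feasible points are those with $u>0$ and $|\zeta|\le1/4$. None is a Fritz John point: $g_3$ is inactive, $f$ does not depend on $\zeta$, and the $\zeta$-gradient of an active constraint is a positive multiple of $\zeta\neq0$.

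The function $\phi=u-r\Psi-2r\log(1-|4\zeta|^4)$ is minimized at $u=qr$, $\zeta=0$. The trajectory is therefore $(u,W(u),Y(u))$ with $u=qr$, and it is not differentiable at $0$.

Along it, $\lambda_1,\lambda_2\to\infty$ and $\lambda_3\to1/q$, so $K=K^c=\{3\}$. Also $qa_i\to-\ell_i$, where

$$\ell_1=(p,0,1)^T,\qquad\ell_2=(p,-1,-1)^T,\qquad\ell_3=(1,1,0)^T.$$

Thus the origin is linear weak regular. The $\ell_i$ are independent, so $P(r)=0$ for small $r$, $\mathbf H_8$ holds, and $S=\ell_3^\perp$.

On the trajectory, $u\nabla(\zeta_2-\eta\zeta_1)=(0,-\eta,1)^T$ and $rH+\sum_ia_ia_i^T=-r^2\nabla^2\Psi$. Hence $rH$ converges, and

$$q^2M=\operatorname{diag}(q,0,\kappa),\qquad q^2G=\operatorname{diag}(q,0,\kappa)-\sum_i\ell_i\ell_i^T.$$

Since $e_2\notin S$, $M$ is positive definite on $S$, which gives $\mathbf H_9$.

Finally, the vector $d_0=(1,2p,-3p-1)^T$ satisfies $Gd_0=0$ and $d_0\notin S$. A linear change of variables making $d_0$ orthogonal to $S$ gives $\mathbf H_7$ and preserves the other properties. So $\mathbf H_1$–$\mathbf H_5$ and $\mathbf H_7$–$\mathbf H_9$ all hold.

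## Appendix A2: an illustrative example

The example in Appendix A2 of [4] minimizes $x_1+x_3+x_5+x_6^2$ with

$$(g_1,\dots,g_6)=(-x_4,\ -x_2,\ -x_3,\ x_4-x_1^5,\ x_2-x_5^3,\ x_3-1).$$

Here $x^*=0$ and $\Lambda^*=\emptyset$. Along the trajectory, $x_1=10r$, $x_5=6r$, and

$$\lambda_1=\lambda_4=\frac1{50000r^4},\qquad\lambda_2=\lambda_5=\frac1{108r^2},\qquad\lambda_3\to1.$$

Take $K^d=\{1,2\}$ and $K^c=\{3\}$. Then $\theta_1=-4$, $\theta_2=-2$, $b_4=a_4+a_1=-e_1$ and $b_5=a_5+a_2=-e_5$. So $x^*$ is linear weak regular.

Moreover $\bar D=\mathbb Re_6$, $S=\operatorname{span}(e_1,e_5)$, $S_{K^d}=\operatorname{span}(e_1,e_3,e_5)$, and

$$H=\operatorname{diag}\Big(\frac{-2}{5r},0,0,0,\frac{-1}{3r},2\Big),\qquad M=\operatorname{diag}\Big(\frac35,0,1,0,\frac23,0\Big),\qquad R=2e_6e_6^T.$$

Hypothesis $\mathbf H_6$ fails in the direction $e_1\in D_K$. Hypotheses $\mathbf H_7$–$\mathbf H_9$ and condition (b) hold, so Theorem 2.1 applies.

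## References

[1] S. Basu and A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025).

[2] C.G. Broyden and N.F. Attia, Penalty functions, Newton's method, and quadratic programming. *J. Optim. Theory Appl.* **58** (1988).

[3] J.-P. Dussault, Numerical stability and efficiency of penalty algorithms. *SIAM J. Numer. Anal.* **32** (1995) 296–317.

[4] A. El Afia, A. Benchakroun, J.-P. Dussault and K. El Yassini, Asymptotic analysis of the trajectories of the logarithmic barrier algorithm without constraint qualifications. *RAIRO-Oper. Res.* **42** (2008) 157–198.

[5] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. SIAM, Philadelphia (1990).

[6] C. Grossmann, D. Klatte and B. Kummer, Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ. *Kybernetika* **40** (2004) 571–584.

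[7] T. Okuno, Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838 (2022).

[8] S.J. Wright and D. Orban, Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* **27** (2002) 585–613.
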